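# Message Timing in Distributed Bayesian Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

Abstract— **When N sensors on a connected bidirectional network test hypotheses by belief propagation, cycles cause some observations to be counted more often than others. We keep the network and the message rule fixed, and ask how far these weights can be moved by changing only the timing of the messages.**

**Bounded delays can remove the bias entirely, so that every sensor reaches the centralized MAP decision. If all degrees are at least three, each sensor can set its delays from its own degree. For networks without leaves, other than rings, the closure of the set of attainable weights is an explicit polytope. In contrast, suppose that the sensors take turns to broadcast and use the latest messages they hold. Then, whatever the order, some observation always carries at least 1/(3α) of the weight, where α is the independence number of the network. The constant 3 is sharp. For binary tests with i.i.d. observations and orders chosen independently of the data, the error exponent is therefore O(α), regardless of N. This order is achieved on unit disk networks that have no leaves and are not rings.**

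## I. Introduction

A sensor network without a fusion center must reach its decision through local exchanges. Alanyali, Venkatesh, Savas and Aeron [1] proposed belief propagation for this purpose. Under a primitivity condition, they showed that the sensors agree on the maximizer of a weighted likelihood. The weights are given by a Perron eigenvector of the network, and when they are unequal the consensus can differ from the MAP estimate.

Later work in signal processing and control has removed this bias by changing what the sensors compute. Examples are the variant of belief propagation in [11], belief consensus [10], and reweighted belief propagation [9]. The last of these handles irregular networks by adding self-loops or deleting edges. In coding theory, messages are attenuated for a similar purpose [6]. One may also discard all links outside a spanning tree. In the experiments of [3], asynchronous belief propagation converged to the correct beliefs whenever the synchronous algorithm did. In economics, it is known that early agents can dominate when agents act once each and neglect redundancy [5], and that their influence is a count of paths [4].

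The analysis in [1] assumes that every $k$th message is composed from the $(k-1)$th messages. We ask what the same algorithm decides when this convention is dropped. There are three findings.

a) Timing alone makes the unmodified algorithm MAP-optimal on every connected network, with all links in permanent use. The guarantees in [1] cover trees, rings and networks with equal Perron weights.

b) On networks without leaves, other than rings, the weights that timing can produce are described, up to closure, by explicit inequalities.

c) Taking turns is harmful. A sensor that speaks before its neighbor gains an advantage that no later exchange can reverse. We obtain an exact identity for the weights and a sharp bound in terms of the independence number. Unlike the results of [4], [5], these hold however often each sensor speaks.

To our knowledge these results are new. They concern the decision that is reached, and we make no claim about speed. Section II fixes the model, Section III introduces schedules and two counting lemmas, and Section IV contains the results.

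## II. Setup

Let $\mathcal H$ be a finite set of hypotheses with prior $\pi_o$, and let $V$ be a set of $N$ sensors whose observations are conditionally independent given the hypothesis. The potential $\phi_v(h)$ of sensor $v$ is the likelihood of its observation under $h$, multiplied by $\pi_o(h)^{1/N}$. We assume that the potentials are positive and put $u^h(v)=\log\phi_v(h)$. The MAP estimates are the maximizers of $\sum_v u^h(v)$.

The network is a connected simple graph $(V,\tilde E)$. Its independence number $\alpha$ is the largest number of pairwise non-adjacent sensors. Each edge carries two opposite links, and $E$ denotes the set of links. A link $e$ has source $s(e)$, destination $d(e)$ and reverse $\bar e$.

Write $f\to e$ if $d(f)=s(e)$ and $e\ne\bar f$. A *walk* is a sequence $f_0\to\cdots\to f_p$ with $p\ge0$. It is *closed* if $p\geq1$ and $f_p=f_0$. We call the network *irreducible* if it has minimum degree at least two and is not a ring. In that case the matrix $[\mathbf 1\{f\to e\}]$ is irreducible [7]. Its spectral radius exceeds 1, since all row sums are at least 1 and some are larger.

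For $y\in\mathbf R^V$ and $S\subseteq V$, let $y(S)=\sum_{v\in S}y(v)$. The unit vector at $v$ is $\delta_v$.

## III. Belief Propagation Under a Schedule

We use the asynchronous model of [2]. All messages start at $m_0^e(h)=1$. A *schedule* specifies which links are refreshed at each step $k\geq1$. For each refreshed link $e$ and each $f\to e$, it also specifies an earlier step $\theta_k(f,e)<k$, and

$$m_k^e(h)=\phi_{s(e)}(h)\prod_{f\to e}m^f_{\theta_k(f,e)}(h).$$

The other links keep their messages. The schedule is *fair* if every link is refreshed infinitely often and $\theta_k(f,e)\to\infty$. It has *bounded delays* if, in addition, $k-\theta_k(f,e)$ and the gaps between refreshes are bounded.

The logarithm of a message is the inner product of $u^h$ with a count vector $c_k(e)\in\mathbf Z_+^V$. Here $c_0(e)=0$, and a refresh sets

$$c_k(e)=\delta_{s(e)}+\sum_{f\to e}c_{\theta_k(f,e)}(f).$$

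The belief of sensor $v$ is proportional to the product of $\phi_v$ and its incoming messages. Define

$$n_k^v=\delta_v+\sum_{d(e)=v}c_k(e),\qquad w_k^v=\frac{n_k^v}{n_k^v(V)} .$$

At step $k$, sensor $v$ therefore decides for a maximizer of $\sum_a w_k^v(a)u^h(a)$.

A fair schedule *attains* the weights $w$ if $w_k^v\to w$ for every $v$. If $w$ is uniform, then for any potentials all decisions are eventually MAP estimates. Under a fair schedule, induction on $p$ shows that $c_k(e)(V)$ eventually exceeds $p$ whenever a walk of $p$ steps ends in $e$. Hence $n_k^v(V)\to\infty$ if the network has a cycle.

Unrolling the recursion gives the *computation tree* [14], [15] of $n=n_k^v$. Its root is labelled $v$. Each nonzero vector that a node reads on a link $f$ gives it a child labelled $s(f)$, which stands for the refresh that produced this vector. Exactly $n(a)$ nodes are labelled $a$, and the neighbors of any node have distinct labels. So the number $t(a,b)$ of tree edges with end labels $a,b$ satisfies

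$$t(a,b)\le\min\{n(a),n(b)\}. \tag{1}$$

We next describe a class of schedules with bounded delays. Assign an integer *lag* $\ell(f,e)\ge0$ to each pair $f\to e$, and let the lag of a walk be the sum along it. Call $\ell$ *aperiodic* if the lags of closed walks are positive and have greatest common divisor 1.

There is a local test for the divisor condition. Fix a sensor with neighbors numbered $0,1,2,\dots$, and let $\ell_{ij}$ be the lag from the link arriving from $i$ to the link leaving for $j$. The divisor is 1 if

$$\ell_{01}+\ell_{12}+\ell_{20}-\ell_{10}-\ell_{21}-\ell_{02}=1 \tag{2}$$

at some sensor of an irreducible network. Indeed, modulo the divisor, irreducibility lets us write $\ell(f,e)\equiv\psi(e)-\psi(f)$, where $\psi(e)$ is the lag of any walk from a fixed link to $e$. The left side of (2) is then congruent to zero.

Let $B(\zeta)$ be the matrix with $(f,e)$ entry $\mathbf 1\{f\to e\}\zeta^{\ell(f,e)}$. Let $W_j(f,e)$ be the number of walks from $f$ to $e$ with lag at most $j$. The next lemma is a form of the classical count of sequences with unequal symbol durations [12].

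**Lemma 3.1:** Suppose that the network is irreducible and $\ell$ is aperiodic. There is a unique $z\in(0,1)$ for which $B(z)$ has spectral radius 1. If $r$ is a positive vector with $B(z)r=r$, then there is a positive vector $\kappa$ such that

$$\lim_{j\to\infty}z^jW_j(f,e)=r(f)\kappa(e).$$

**Proof.** The matrix $B(0)$ is nilpotent and $B(1)$ has spectral radius above 1. In between, the spectral radius is continuous and strictly increasing. This determines $z$. For $|\zeta|<z$,

$$\sum_{j\ge0}W_j\zeta^j=(1-\zeta)^{-1}(I-B(\zeta))^{-1}.$$

Suppose that $|\zeta|=z$ and $I-B(\zeta)$ is singular. Then $B(\zeta)$ is dominated entrywise in modulus by the irreducible matrix $B(z)$, and has the Perron root of $B(z)$ as an eigenvalue. By Wielandt's theorem [8, Theorem 8.4.5], the two matrices are conjugate by a diagonal matrix. Hence $(\zeta/z)^L=1$ for the lag $L$ of every closed walk, so $\zeta=z$.

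At $z$, the Perron root is simple and has a positive derivative, because $B'(z)$ is nonnegative and nonzero. The pole at $z$ is therefore simple. Its principal part is a positive multiple of the Perron projection divided by $z-\zeta$. The claim follows by partial fractions. □

Now choose integer *start times* $\sigma(e)\ge1$ with

$$\sigma(e)\le\sigma(f)+\ell(f,e)\qquad\text{whenever } f\to e. \tag{3}$$

The *lag schedule* $(\sigma,\ell)$ runs in rounds. In round $j$, every link $e$ with $\sigma(e)\le j$ is refreshed from the messages of rounds $j-\ell(f,e)$. Nonpositive rounds refer to the initial messages. Zero lags are served by ordering the links within a round, which is possible when closed walks have positive lag.

**Lemma 3.2:** Under (3) and the assumptions of Lemma 3.1, the lag schedule attains

$$w(v)\propto\sum_{s(f)=v}z^{\sigma(f)}r(f).$$

**Proof.** The count vector on $e$ after round $j$ is

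$$\sum_f W_{j-\sigma(f)}(f,e)\,\delta_{s(f)}.$$

Indeed, by (3) this sum vanishes for $j<\sigma(e)$. For $j\geq\sigma(e)$, splitting off the last step of each walk shows that it satisfies the refresh recursion. After multiplication by $z^j$, it converges to $\kappa(e)\sum_f z^{\sigma(f)}r(f)\delta_{s(f)}$. The direction of this vector does not depend on $e$. □

## IV. Main Results

We first show that the bias found in [1] can always be removed by waiting. Let $\gamma=(1+\sqrt5)/2$.

**Theorem 4.1:** Every connected network has a schedule with bounded delays that attains the uniform weights. If all degrees are at least three, it can be taken to be a lag schedule in which each sensor uses only its own degree $D$ and an arbitrary numbering of its neighbors. The lags and start times of that sensor are at most $3+\log_\gamma D$.

**Proof.** Suppose first that the network is irreducible. Put $z=1/\gamma$, so that $z+z^2=1$.

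A sensor of degree $D$ starts with the list $(0)$ and, $D-2$ times, replaces a smallest entry $b$ by the two entries $b+1$ and $b+2$. This is the splitting rule used for codes with unequal letter costs [13]. It yields $b_1,\dots,b_{D-1}$ with

$$\sum_j z^{b_j}=1.$$

The entries differ by at most 2, so none exceeds $2+\log_\gamma D$. If $D\ge3$, they are all positive and can be indexed so that $b_2=b_1+1$.

Number the neighbors $0,\dots,D-1$, and let $\sigma_j$ be the start time of the link to neighbor $j$. Set

$$\sigma_0=2,\quad \ell_{i0}=b_i\quad(i\ge1),\qquad\qquad \sigma_j=b_j+1,\quad \ell_{ij}=b_j\quad(j\ge1,\ i\neq j).$$

Then

$$\sum_{j\ne i}z^{\ell_{ij}}=1\quad\text{for every } i,\qquad\qquad\sum_j z^{\sigma_j}=z^2+z=1. \tag{4}$$

Sensors of degree two need one convention. Orient each maximal chain of such sensors, and let neighbor 0 be the successor.

We check (3). We have $\sigma_j\le\ell_{ij}+1$ unless $D=2$ and $j=0$. In that case the incoming link comes from the predecessor. Its start time is at least 2, whether the predecessor has degree two or more, so (3) holds here too.

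Every closed walk passes through a sensor of degree at least three, and so has positive lag. At such a sensor the left side of (2) equals $b_2-b_1=1$. Thus $\ell$ is aperiodic. By (4), $B(z)$ is stochastic, so we may take $r\equiv1$. Lemma 3.2 and the second identity in (4) now give uniform weights.

On a tree or a ring, the synchronous schedule attains the uniform weights [1, Examples 4.2 and 4.3]. Any remaining network consists of a core, which is a ring or is irreducible, with pendant trees attached. First refresh the inward links of these trees, starting from the leaves. Then run the schedule for the core, and refresh the pendant links once per round.

The inward messages stay constant. Their effect on the core is to replace $\delta_v$ by the indicator of $v$ and its pendant trees. Each outward count vector is a sum of recent core vectors and a bounded vector. So the limiting weights are again uniform. □

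We now determine everything that timing can achieve. Let $\mathcal P$ be the set of probability vectors $w$ on $V$ such that

$$w(S)\le\sum_{\{a,b\}\in\tilde E:\ \{a,b\}\cap S\ne\emptyset}\min\{w(a),w(b)\}\qquad\text{for all }S\subseteq V. \tag{5}$$

Each right side is a minimum of finitely many linear functions, so $\mathcal P$ is a convex polytope.

**Theorem 4.2:** Let the network be irreducible. Under any fair schedule, every limit point of $w_k^v$ lies in $\mathcal P$. Conversely, the weights attained by schedules with bounded delays are dense in $\mathcal P$.

**Proof.** In the computation tree, each non-root node with a label in $S$ has its own edge to its parent. By (1), $n(S)-1$ is at most the sum of $\min\{n(a),n(b)\}$ over the edges meeting $S$. Dividing by $n(V)\to\infty$ gives (5).

For the converse, let $w\in\mathcal P$. Give each sensor $v$ a supply $w(v)$ to be shipped to its incident edges, and give edge $\{a,b\}$ the capacity $\min\{w(a),w(b)\}$. By the max-flow min-cut theorem, (5) makes this feasible. Let $g(e)$ be the amount that $s(e)$ ships to the edge carrying $e$. Then

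$$\sum_{s(e)=v}g(e)=w(v),\qquad\sum_{e:f\to e}g(e)=w(d(f))-g(\bar f)\ge g(f).$$

Mix $g$ with a small multiple of the normalized Perron vector of $[\mathbf 1\{f\to e\}]$. After this arbitrarily small change of $w$, we may assume that $g$ is positive and that the inequalities are strict. Define

$$r(f)=\sum_{e:f\to e}g(e),\qquad\tau(f)=\log\frac{r(f)}{g(f)}>0.$$

The matrix $B_t=[\mathbf 1\{f\to e\}\exp(-t\tau(e))]$ satisfies $B_1r=r$. Its spectral radius is strictly decreasing in $t$ and equals 1 at $t=1$.

For a large integer $L$, put $\sigma(e)=\ell(f,e)=\lceil L\tau(e)\rceil$. Then increase $\ell_{01}$ by one at a single sensor of degree at least three. All lags are positive, and (2) and (3) hold. Let $z_L,r_L$ be given by Lemma 3.1.

As $L\to\infty$, the matrix $B(\exp(-t/L))$ converges to $B_t$, locally uniformly in $t$. Hence $-L\log z_L\to1$ and, after normalization, $r_L\to r$. It follows that $z_L^{\sigma(f)}r_L(f)\to g(f)$. By Lemma 3.2, the attained weights converge to $w$. □

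These schedules use old messages deliberately. We turn to sensors that always use the latest ones. A sensor *broadcasts* at step $k$ if it refreshes all its outgoing links with $\theta_k=k-1$. In a *broadcast schedule*, all refreshes are of this kind. The schedule is *turn-taking* if one sensor broadcasts per step, in any order and with any repetitions.

For a broadcast schedule, let $q$ be the largest number of neighbors of any sensor that make their first broadcast in the same step as that sensor makes its own. Turn-taking has $q=0$.

**Theorem 4.3:** Consider any broadcast schedule, any sensor $v$ and any step $k$. Put $n=n_k^v$, $w=w_k^v$ and $K=(q+3)\alpha$.

(a) If $q=0$, then

$$\sum_{\{a,b\}\in\tilde E}\min\{n(a),n(b)\}=n(V)-1. \tag{6}$$

(b) For $1\le j\le N$, the $j$ largest entries of $w$ sum to at least $1-(1-1/K)^j$. In particular, $\max_a w(a)\ge1/(3\alpha)$ under turn-taking.

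**Proof.** We claim that (1) is an equality unless $a$ and $b$ make their first broadcasts simultaneously.

If neither has broadcast by step $k$, only the root can carry either label, and both sides vanish. Otherwise we may suppose that $a$ has broadcast by step $k$, and did so before any broadcast of $b$. A node labelled $b$ is either the root or stands for a broadcast of $b$. In both cases the link from $a$ to $b$ already holds a nonzero vector. So the node has a child labelled $a$, unless its parent is labelled $a$. Thus $t(a,b)=n(b)$, which proves the claim.

Part (a) follows because the tree has $n(V)-1$ edges.

For (b), fix $S$ with $n(S)>0$. The nodes with labels in $S$ span a forest, which has fewer than $n(S)$ edges. The network edges excluded from the claim form a graph of maximum degree at most $q$. On these edges, bound the minimum by the average. This gives

$$\sum_{\{a,b\}\in\tilde E:\ a,b\in S}\min\{n(a),n(b)\}\le(1+q/2)\,n(S). \tag{7}$$

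Let $\mu=\max_{a\in S}n(a)$, and let $S_i=\{a\in S:n(a)\ge i\}$ for $1\le i\le\mu$. Then $\sum_i|S_i|=n(S)$, and the left side of (7) is the sum over $i$ of the number of edges inside $S_i$. By Turán's theorem, $S_i$ spans at least $|S_i|^2/(2\alpha)-|S_i|/2$ edges. With the Cauchy–Schwarz inequality we obtain

$$\frac{n(S)^2}{\mu}\le\sum_i|S_i|^2\le K\,n(S).$$

So the heaviest sensor of any set holds at least $1/K$ of the weight of that set. Removing the heaviest remaining sensor $j$ times proves (b). □

Under turn-taking, (6) gives $\min_a w(a)<1/|\tilde E|$. If the network has more than one cycle, then $|\tilde E|>N$, so no limit point of $w_k^v$ is uniform. For every speaking order on such a network, there are therefore potentials for which $v$ rejects the MAP estimate infinitely often. This includes the torus on which the synchronous algorithm is shown to be optimal in [1].

To see how tight these bounds are, we construct good speaking orders. The first stage of the construction produces path counts like those in [4]. The second stage amplifies them so that they survive the exchanges that follow.

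**Lemma 4.4:** Let the network be irreducible. Let $C_1,\dots,C_p$, with $p\geq1$, be disjoint induced cycles with no edges between them, and let $H$ be their union. Let $Y\subseteq V\setminus H$ be linearly ordered. Put $y=1$ on $H$ and $y=0$ outside $H\cup Y$. For $a\in Y$, let $y(a)$ be the sum of $y$ over the neighbors of $a$ that lie in $H$ or come later in $Y$. Then fair turn-taking schedules attain weights arbitrarily close to $y/y(V)$.

**Proof.** First let the sensors of $Y$ broadcast once each, in order. Define the input of $v\in H$ as $\delta_v$ plus the count vectors it has received, and let $y_i$ be the sum of the inputs over $C_i$. For $a\in Y$, the entry $y_i(a)$ counts the paths from $a$ that increase within $Y$ and then step into $C_i$. Hence $\sum_i y_i=y$.

Next let the sensors of each $C_i$ broadcast in cyclic order for $T_i$ rounds. The inputs do not change, and each vector on a link of $C_i$ is a sum of consecutive inputs around the cycle. The number of terms is $|C_i|T_i+O(1)$ in the direction of speaking, and $|C_i|T_i/(|C_i|-1)+O(1)$ in the other direction. So every link $f$ with source in $C_i$ now holds

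$$c(f)=T_i\beta(f)y_i+O(1),$$

where $\beta(f)>0$ does not depend on $T_i$. All other links hold $O(1)$.

Finally, let all sensors broadcast forever in a fixed round-robin order that lists $C_1$ in cyclic order. Call $f$ *backward* if $s(f)$ comes after $d(f)$ in this order. This stage has lags $\ell(f,e)=\mathbf 1\{f\text{ is backward}\}$. Every closed walk has positive lag and one circuit of $C_1$ has lag one, so Lemma 3.1 applies. After $j\geq1$ rounds, link $e$ holds

$$\sum_fW_{j-1}(f,e)\,\delta_{s(f)}+\sum_{f\text{ backward}}\big(W_j(f,e)-W_{j-1}(f,e)\big)\,c(f).$$

The schedule therefore attains weights proportional to

$$z\sum_fr(f)\delta_{s(f)}+(1-z)\sum_{f\text{ backward}}r(f)c(f)=\sum_iT_i\eta_iy_i+O(1).$$

The constants $\eta_i$ are positive because every cycle contains a backward link. Take $T_i=\lfloor T/\eta_i\rfloor$ and let $T\to\infty$. □

**Theorem 4.5:** Let the network be irreducible.

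(a) If its maximum degree is $\Delta$, some fair turn-taking schedule attains weights with $\max w/\min w\le\Delta^22^\Delta$.

(b) Suppose that it is a unit disk network, that is, the sensors lie in the plane and are adjacent when their distance is at most 1. Then some fair turn-taking schedule attains weights with $\max w\le C_0/\alpha$, where $C_0$ is an absolute constant.

**Proof.** Let $G'$ be a connected induced subgraph that contains a cycle and has maximum degree $\Delta$. We choose $H$ and $Y$ so that they partition $G'$ and

$$1\le y\le\Delta(\Delta+1)2^{\Delta-1}\quad\text{on }G'. \tag{8}$$

Let $H$ be the union of a maximal family of disjoint, mutually non-adjacent induced cycles of $G'$. Let $X$ consist of the other vertices of $G'$ that have a neighbor in $H$. By maximality, the remaining vertices induce a forest $F$. We take $Y=F\cup X$, with $F$ before $X$.

*Ordering $X$.* Build the order from last to first. The tentative value of an unplaced vertex is the sum of $y$ over its neighbors that are in $H$ or already placed. Always place a vertex of least tentative value. A vertex with $j\geq 1$ neighbors in $H$ starts at $j\le2^{j-1}$. Its value at most doubles each time a neighbor is placed. Hence $1\le y\le2^{\Delta-1}$ on $X$.

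*Ordering $F$.* Mark the vertices of $F$ that have a neighbor in $X$. Since $G'$ is connected, each tree of $F$ can be rooted at a marked vertex. The rank of a marked vertex is the number of marked vertices on its path to the root, including both ends.

Consider each marked vertex $a$ of even rank, and each child of $a$ whose subtree contains a marked vertex. Choose one downward path from $a$ through this child that ends at a marked vertex and has no marked interior vertex. Orient the chosen paths downward and all other edges upward. The orientation has the following properties.

- An unmarked vertex has exactly one outgoing edge, so it leads along a unique path to a marked vertex.
- The root and the lower ends of the chosen paths have no outgoing edge. Any other marked vertex of odd rank leads up to an interior vertex of a chosen path, and then down to its end. It thus reaches two marked vertices, counting itself.
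- A marked vertex of even rank reaches itself, at most two marked vertices through its parent, and at most one through each child. It has at most $\Delta-2$ children.

So every vertex of $F$ reaches between 1 and $\Delta+1$ marked vertices, each by a unique path. Order $F$ so that all edges point forward. Each marked vertex reached from $a$ contributes to $y(a)$ the sum of $y$ over its neighbors in $X$. This sum lies between 1 and $\Delta2^{\Delta-1}$, which proves (8).

Part (a) follows from Lemma 4.4 by taking $G'$ to be the whole network, since $\Delta+1<2\Delta$.

For (b), take an independent set $I$ of size $\alpha$. Add one shortest path between each pair of its members at graph distance at most three, and add one induced cycle of the network. Let $G'$ be induced by these vertices. It is connected, because the network is connected and every sensor is in $I$ or adjacent to $I$.

An independent set has at most 49 points in a disk of radius 3. If an interior vertex of an added path is adjacent to a given sensor, both ends of the path lie within distance 3 of that sensor. The added cycle is a union of three independent sets. Hence the degrees of $G'$ are bounded by an absolute constant. Since $G'$ has at least $\alpha$ vertices, (8) and Lemma 4.4 give (b). □

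We now interpret these results in terms of error probabilities. Consider two equally likely hypotheses $H_1,H_2$ and conditionally i.i.d. observations. Assume that the two observation laws are distinct and mutually absolutely continuous, and that $\Lambda_v=u^{H_1}(v)-u^{H_2}(v)$ is integrable under $H_1$. Schedules are chosen independently of the observations.

**Corollary 4.6:** There are constants $c,C>0$, depending only on the observation laws, with the following properties.

(a) Under any broadcast schedule, every sensor errs at every step with probability at least $\exp(-C(q+3)\alpha)$.

(b) On an irreducible unit disk network, some fair turn-taking schedule has error probability at most $\exp(-c\alpha)$ at every sensor and all large steps.

(c) On any connected network, the schedule of Theorem 4.1 has error probability at most $\exp(-cN)$ at every sensor and all large steps.

**Proof.** Work under $H_1$. Since $\mathbf E\exp(-\Lambda_v)=1$ and $\Lambda_v$ is not almost surely zero, there is $\eta>0$ with $p=P(\Lambda_v\le-\eta)>0$. Choose $b$ so that

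$$2\exp(-b)\,\mathbf E|\Lambda_v|<\eta\,(1-\exp(-b)).$$

By Theorem 4.3, the heaviest $j=\min\{N,\lceil bK\rceil\}$ sensors carry weight at least $1-\exp(-b)$. With probability $p^j$, all of them have $\Lambda_v\le-\eta$. Independently, by Markov's inequality, the other sensors contribute at most $2\exp(-b)\mathbf E|\Lambda_v|$ with probability at least $1/2$. The decision is then wrong. So the error probability is at least $p^j/4$, which gives (a).

Let $\beta=\mathbf E\exp(-\Lambda_v/2)<1$. For any weights $w$, the inequalities of Markov and Jensen give

$$P\Big(\sum_vw(v)\Lambda_v\le0\Big)\le\prod_v\mathbf E\exp\Big(-\frac{w(v)\Lambda_v}{2\max w}\Big)\le\beta^{1/\max w}.$$

The error under $H_2$ has the same bound. Parts (b) and (c) now follow from Theorems 4.5 and 4.1. □

In a unit disk network, the union of the unit disks around the sensors has area between $\pi\alpha/4$ and $4\pi\alpha$. On irreducible unit disk networks, the best turn-taking error exponent is thus proportional to the covered area, up to constants that we have not optimized. Adding sensors within a fixed region cannot drive the error to zero.

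*Example 4.1:* (Wheel) The example of bias in [1] has a hub and eight rim sensors. The synchronous schedule gives the hub $t=1.5091$ times the weight of a rim sensor.

For equal rim weights, (5) holds exactly when $0\le t\le8$. Indeed, the hub requires $t\le8\min\{t,1\}$, and any set of rim sensors meets at least as many rim edges as it has members. Delays can therefore approximate every ratio in $[0,8]$, and they attain $t=1$ exactly.

Under fair turn-taking, (6) gives $8+8\min\{t,1\}=8+t$ in the limit. Equal rim weights then force $t=0$ or $t=8$. □

*Example 4.2:* (Triangles) Join one extra sensor to all vertices of $\alpha$ disjoint triangles. The independence number is $\alpha$. Apply Lemma 4.4 to the triangles with $Y=\emptyset$. The resulting weights have a maximum arbitrarily close to $1/(3\alpha)$. So the turn-taking bound of Theorem 4.3 is sharp for every $\alpha$. □

*Example 4.3:* (Complete networks) Let $N\ge4$ sensors be pairwise adjacent. The synchronous schedule gives the MAP decision. Under turn-taking, one observation always has at least a third of the weight.

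More precisely, sort the weights as $w_1\ge\dots\ge w_N$. Applying (7) to $\{j,\dots,N\}$ gives

$$w_j\ge\sum_{i\ge j+2}(i-j-1)w_i,\qquad j\le N-3.$$

The sequence $(3\cdot2^{N-4},\dots,6,3,1,1,1)$ satisfies these relations with equality. Downward induction therefore gives $w_1\ge3\cdot2^{N-4}w_N$. The same sequence is the vector $y$ of Lemma 4.4 when $H$ is a triangle and $Y$ is its complement.

The infimum of $\max w/\min w$ over speaking orders is thus exactly $3\cdot2^{N-4}$. In particular, the base 2 in Theorem 4.5(a) is optimal. □

*Example 4.4:* (Finding the best order) Join a triangle to every vertex of a nonempty graph with independence number $\alpha$. Apply Lemma 4.4 with $H$ the triangle and $Y$ a largest independent set of the original graph. Together with Theorem 4.3, this shows that the supremum of $1/\max w$ over weights attained by turn-taking lies between $\alpha+1$ and $3\alpha$.

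For every $\varepsilon>0$, it is NP-hard to approximate the independence number within a factor $N^{1-\varepsilon}$ [16]. The same is therefore true of this supremum. □

## V. Conclusion

The consensus reached by belief propagation depends on timing as well as on connectivity. Bounded delays give the centralized MAP decision on every connected network. On irreducible networks, the weights they attain are dense in the polytope (5), which contains all limiting weights of fair schedules. Sensors that take turns and forward their latest information concentrate all but any fixed fraction of the weight on $O(\alpha)$ observations, however long they communicate.

One intermediate case remains open. We do not know whether uniform weights can always be attained exactly by a fair schedule that refreshes one link at a time from the latest messages.
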